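\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\Rw}{\overline{\mathcal R}}
\newcommand{\Rp}{\widetilde{\mathcal R}}

\begin{document}

\title{\bf The Multi-Armed Bandit Problem Under General Risk Criteria: All Regret Bounds That Can Hold Without a Known Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
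In a risk-aware bandit problem, the learner is judged by a functional of the empirical distribution of its rewards, such as the mean-variance, the conditional value-at-risk or the Sharpe ratio. \citet{hu} advocate algorithms that need no horizon and tolerate dependent arms. We determine which distribution-free regret bounds such algorithms can satisfy, for every Lipschitz criterion. With $K$ arms, a criterion that is quasi-convex under mixing admits regret of order $\sqrt{K\log(n)/n}$ at all horizons $n$. For every other criterion, we characterize the attainable sequences of regret bounds by one explicit inequality. The inequality does not depend on the criterion, and the characterization is sharp up to constants that depend neither on $K$ nor on the sequence. It gives the rate $(K/n)^{1/3}$ for a single horizon, a range of polynomial rates for sparse sets of horizons, and the rate $1/(\log n\cdot\log\log n\cdots)$ for all horizons. Among criteria for which a single arm is always optimal, polynomial rates without a horizon exist exactly for those with convex level sets, the property behind elicitability. For concave criteria, every attainable vanishing bound is compatible with logarithmic regret on instances with a unique optimal arm.
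\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and observes a reward from that arm's unknown distribution. The classical goal is a large average reward. In finance, insurance and medicine the dispersion of the outcomes matters too, and the average is replaced by a risk criterion evaluated on all rewards collected so far. The regret is the excess of this criterion over the best value available to a learner who knows the distributions.

In practice the number of rounds is seldom known at the start, and performance is reviewed at many dates. For the average reward this costs at most a constant factor in the worst case. A risk criterion is different, because the pooled rewards of two equally good arms can be worse than the rewards of either. A learner that changes arms at time $m$ then performs badly for a period comparable to $m$. A learner that stops changing arms is left with an early and inaccurate choice. This paper determines the outcome of this conflict for all Lipschitz criteria and all sets of review dates.

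\subsection{Related Work}

Three lines of work are relevant. All regrets below are per round.

\begin{itemize}
\item \textit{Mean-variance bandits.} \citet{sani} introduced the problem. They showed that their index policy can have constant regret when two arms are tied, and that explore-then-commit has regret $\mathcal O(Kn^{-1/3})$ if $n$ is known. \citet{vakili} proved that the exponent $1/3$ is optimal and that the instance-dependent rate is $\log(n)/n$. \citet{zhu} analyzed Thompson sampling. Against an adversary, vanishing regret is impossible \citep{evendar}.

\item \textit{General criteria.} \citet{cassel} study functionals of the empirical distribution for which a single arm is optimal, and obtain bounds whose constants depend on the arms. \citet{agrawal} and \citet{berthet} treat convex losses of an average outcome. Convexity is what fails for the mean-variance, the conditional value-at-risk (CVaR) and the Sharpe ratio.

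\item \textit{Unknown horizons.} For the average reward, the minimax rate is attained without the horizon \citep{degenne}, and doubling tricks preserve it \citep{besson}. Ignorance of the horizon is known to affect leading constants \citep{harvey} and the tails of the regret \citep{salomon}.
\end{itemize}

Our starting point is \citet{hu}. Their Risk-Aware Lower Confidence Bound (RALCB) algorithm for the mean-variance problem needs no horizon, allows dependent arms, and comes with a regret bound of order $\log(n)/n$. That bound has to be read with a unique optimal arm. For variance minimization with two arms paying the constants $0$ and $1$, RALCB alternates and its regret tends to $1/4$, as in the example of \citet{sani}. This leaves open what any horizon-free algorithm can guarantee uniformly over the arms.

\subsection{Contributions}

Our main result is a description of all attainable regret bounds. Suppose that the criterion is not quasi-convex under mixing. Let $r(1),r(2),\dots$ be the desired bounds, and put $f(m)=\inf_{n\ge m}nr(n)$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, up to a constant factor and a lower-order term, a single policy can meet all these bounds if and only if
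\[
\sum_{K/r(n)^2\le m\le n}\frac{f(m)}{m^2}\ \ge\ 1\qquad\text{whenever } r(n)<1 .
\]
No regularity of $r$ is assumed. The fixed-horizon problem of \citet{sani} and \citet{vakili} is the case in which only one term of $r$ is small. For that case we obtain the sharp dependence on $K$, for all criteria at once.

If the criterion is quasi-convex, the conflict disappears and regret of order $\sqrt{K\log(n)/n}$ is attainable at all horizons (Theorem \ref{thm:qc}). The optimal horizon-free rate is therefore either at least this fast or slower than $1/(\log n)^{1+\varepsilon}$ for every $\varepsilon>0$. Expectiles and the entropic risk measure fall on the fast side. The mean-variance, the Sharpe ratio and all spectral risk measures other than the mean fall on the slow side. We also rule out time-uniform guarantees on the slow side (Theorem \ref{thm:uniform}), and show that the logarithmic regret sought by \citet{hu} can be added to any attainable vanishing bound (Theorem \ref{thm:log}). All upper bounds hold under arbitrary dependence between the arms, and the lower bounds use independent arms.

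Several ingredients are borrowed. The proof of Theorem \ref{thm:qc} adapts the optimism argument of \citet{agrawal}. Our exploration routine uses shrinking confidence radii in the spirit of \citet{audibert} and the random recommendation of \citet{bubeck}. The restart times are chosen by systematic sampling \citep{madow}. The lower bound combines the tied arms of \citet{sani} and \citet{vakili} with the hidden good arm of \citet{auer}. Products of iterated logarithms are familiar from universal codes and unbounded search \citep{elias,bentley}.

Section \ref{sec:form} sets up the problem. Section \ref{sec:alg} presents the algorithm and the results, Section \ref{sec:ex} applies them to standard risk criteria, and Section \ref{sec:proofs} contains the proofs.

\section{Problem Formulation}\label{sec:form}

Let $\cP$ be the set of distribution functions on $[0,1]$, with the Wasserstein distance
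\[
\|F-G\|:=\int_0^1|F(x)-G(x)|\,dx\le1 .
\]
A \emph{criterion} is a map $L:\cP\to\mathbb R$ with $|L(F)-L(G)|\le\Lambda\|F-G\|$ for some $\Lambda>0$. Small values are preferred. We fix a nonempty closed convex set $\cD\subset\cP$, which expresses what is known about the arms. The main case is $\cD=\cP$.

An \emph{instance} with $K\ge2$ arms is the law $P$ of a random vector $(X^1,\dots,X^K)$ whose marginals $F_1,\dots,F_K$ belong to $\cD$. As in \citet{hu}, the vectors $(X^1_s,\dots,X^K_s)$, $s\ge1$, are independent with law $P$, and the $s$-th pull of arm $i$ reveals $X^i_s$. The coordinates may be dependent. A \emph{policy} chooses the arm $\pi_t$ from its past observations and independent randomization. We write $T_{i,n}$ for the number of pulls of arm $i$ in the first $n$ rounds, $\hat F_{i,s}$ for the empirical distribution of $X^i_1,\dots,X^i_s$, and $\hat F_n$ for the empirical distribution of the first $n$ rewards.

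For a probability vector $p$, let $F_p:=\sum_ip_iF_i$ and $L^*:=\min_pL(F_p)$. The \emph{regret} and the \emph{worst-case regret} are
\begin{equation}
\R_n(\pi):=L(\hat F_n)-L^*,\qquad \Rw_n(\pi):=\sup_P\E_P[\R_n(\pi)] .
\end{equation}
By Lemma \ref{lem:fluct} below, $L^*$ is within $\mathcal O(\Lambda\sqrt{K/n})$ of the best expected performance of a learner who knows $P$.

\begin{remark}
If $L$ is quasi-concave, then $L^*=\min_iL(F_i)$. This covers the mean-variance criterion
\[
\mathrm{MV}^\rho(F):=(1-\rho)\sigma^2(F)-\rho\mu(F),\qquad\rho\in[0,1],
\]
which is concave in $F$. For this criterion, $\R_n$ is the regret used by \citet{hu}.
\end{remark}

We call $L$ \emph{quasi-convex on $\cD$} if $L((1-y)F+yG)\le\max\{L(F),L(G)\}$ for all $F,G\in\cD$ and $y\in[0,1]$. This refers to mixing distributions, and not to averaging random variables.

\begin{definition}\label{def:adm}
For a positive sequence $r$, let $f_r(m):=\inf_{n\ge m}nr(n)$. The sequence is \emph{admissible} if
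\begin{equation}\label{eq:adm}
\sum_{K/r(n)^2\le m\le n}\frac{f_r(m)}{m^2}\ge1\qquad\text{for every $n$ with }r(n)<1 .
\end{equation}
\end{definition}

A horizon $n$ that is of no interest is encoded by $r(n)=1$. Any sequence that dominates an admissible sequence is admissible. Since $f_r(m)\le nr(n)$ for $m\le n$, and $\sum_{m\ge M}m^{-2}\le2/M$ for $M\ge1$, every admissible sequence satisfies
\begin{equation}\label{eq:third}
r(n)\ge\min\{1,(K/(2n))^{1/3}\}.
\end{equation}

Throughout, $C_0$ denotes a universal constant, and $c,C$ denote positive constants that depend only on $L$ and $\cD$. Their values may change from line to line.

\section{Randomized Restart Algorithm}\label{sec:alg}

The algorithm alternates between exploring and committing to a mixture of arms. Algorithm \ref{alg:explore} is the exploration routine. Its counters $s_i$ never exceed the actual numbers of pulls, so the samples that it uses have been observed. All minimizers are chosen measurably.

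\begin{algorithm}[H]
\caption{Explore$(\tau)$}\label{alg:explore}
\begin{algorithmic}[1]
\State Set $z=\sqrt{K/\tau}$, $\varepsilon_0=1$, and $\varepsilon_s=z+z^{-1/2}s^{-3/4}$ for $s\ge1$.
\State Set $s_i=0$ for all $i$, and let $\hat F_{i,0}$ be the point mass at $0$.
\For{$k=1,\dots,\tau$}
\State Choose a probability vector $q_k$ minimizing $L\big(\sum_iq_i\hat F_{i,s_i}\big)-\Lambda\sum_iq_i\varepsilon_{s_i}$ over $q$.
\State Draw $i$ from $q_k$, pull arm $i$, and increase $s_i$ by one.
\EndFor
\State \Return $q_J$, where $J$ is uniform on $\{1,\dots,\tau\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Randomized Restart}\label{alg:rr}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, $L$, $\Lambda$, and an admissible sequence $r$.
\State Set $f=f_r$, $f(0)=0$, and $a_m=8\sum_{j=1}^m(f(j)-f(j-1))/j$. Draw $U$ uniformly from $[0,1)$.
\For{$t=1,2,\dots$}
\If{$4f(t)\ge t$, or $(a_{t-1},a_t]$ contains a point of $U+\mathbb Z$}
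\State Call $t$ a \emph{restart time}. Set $\tau=t$ and begin a new run of Explore$(\tau)$.
\EndIf
\If{$t<2\tau$} perform the next step of the current run.
\Else{} pull an arm drawn from the vector returned by the current run.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:third} we have $f\ge1$, so round $1$ is a restart time. Let $\tau_n$ be the last restart time up to round $n$. The regret at time $n$ has two sources:
\begin{itemize}
\item the current mixture has an error of order $\sqrt{K/\tau_n}$, so $\tau_n$ should be at least $K/r(n)^2$;
\item a fraction of order $\tau_n/n$ of the rewards predates the current mixture, so $\E[\tau_n]$ should be at most of order $nr(n)$.
\end{itemize}
Condition \eqref{eq:adm} is what allows both requirements to be met for all $n$ together.

\subsection{Regret Analysis}

\subsubsection{Upper Bound Analysis}

\begin{theorem}\label{thm:upper}
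For every criterion and every admissible sequence $r$, Algorithm \ref{alg:rr} satisfies
\[
\Rw_n(\pi)\le C_0\Lambda\,r(n)\qquad\text{for all }n\ge1 .
\]
\end{theorem}

Quasi-convex criteria need no restarts. In round $t$, let $\mathcal C_{i,t}$ be the set of $G\in\cD$ within distance $\sqrt{2\log(2t)/T_{i,t-1}}$ of $\hat F_{i,T_{i,t-1}}$, with $\mathcal C_{i,t}=\cD$ if $T_{i,t-1}=0$. The \emph{optimistic policy} minimizes $L(\sum_ip_iG_i)$ over probability vectors $p$ and over $G_i\in\mathcal C_{i,t}$, and draws $\pi_t$ from the minimizing vector $p_t$. If some $\mathcal C_{i,t}$ is empty, it takes $p_t$ uniform.

\begin{theorem}\label{thm:qc}
If $L$ is quasi-convex on $\cD$, the optimistic policy satisfies
\[
\Rw_n(\pi)\le C_0\Lambda\sqrt{\frac{K\log(2n)}{n}}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\subsubsection{Lower Bound Analysis}

For all remaining criteria, Theorem \ref{thm:upper} has a converse.

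\begin{theorem}\label{thm:lower}
Suppose that $L$ is not quasi-convex on $\cD$. There is a constant $C$ such that, for every $K\ge2$ and every policy $\pi$, the sequence
\[
r(n):=C\Big(\Rw_n(\pi)^++\sqrt{K/n}\Big)
\]
is admissible. This remains true if the supremum defining $\Rw_n$ is restricted to independent arms.
\end{theorem}

By \eqref{eq:third}, the term $\sqrt{K/n}$ is of lower order. Thus, for every policy, Algorithm \ref{alg:rr} with a suitable input matches its worst-case regret, up to a constant factor, at all horizons $n\ge CK$ simultaneously.

To state some consequences, define $\omega(x):=1$ for $1\le x\le e$ and $\omega(x):=\log x\cdot\omega(\log x)$ for $x>e$. That is,
\[
\omega(x)=\log x\cdot\log\log x\cdot\log\log\log x\cdots,
\]
where only the factors larger than $1$ are kept.

\begin{corollary}\label{cor:rates}
Suppose that $L$ is not quasi-convex on $\cD$.
\begin{enumerate}[(a)]
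\item \emph{One horizon.} For $n\ge CK$, we have $c(K/n)^{1/3}\le\inf_\pi\Rw_n(\pi)\le C(K/n)^{1/3}$.
\item \emph{Sparse horizons.} Let $n_1<n_2<\cdots$ satisfy $\log n_{k+1}/\log n_k\to b\in(1,\infty)$. The supremum of all $\alpha$ for which some policy has $\Rw_{n_k}(\pi)^+=\mathcal O(n_k^{-\alpha})$ is $\min\{1/3,\,1-1/b\}$.
\item \emph{All horizons.} Some policy has $\Rw_n(\pi)\le C/\omega(n/K)$ for all $n\ge K$. Every policy has
\[
\limsup_{k\to\infty}\omega(2^k)\,\Rw_{2^k}(\pi)\ge c\qquad\text{and}\qquad\sum_{n\ge1}\frac{\Rw_n(\pi)^+}{n}=\infty .
\]
\end{enumerate}
\end{corollary}

In particular, a policy with polynomially decaying worst-case regret exists if and only if $L$ is quasi-convex on $\cD$. Part (c) also shows that it does not help to know that the horizon is a power of two.

The bound in (c) holds in expectation and relies on the randomness of the restart times. No vanishing bound can hold with high probability at all horizons together.

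\begin{theorem}\label{thm:uniform}
Suppose that $L$ is not quasi-convex on $\cD$. There is $c>0$ such that every policy with $\limsup_n\E_P[\R_n(\pi)]\le0$ for all instances $P$ satisfies
\[
\liminf_{N\to\infty}\ \sup_P\ \PP_P\Big[\sup_{n\ge N}\R_n(\pi)\ge c\Big]\ge\frac14 .
\]
\end{theorem}

\begin{remark}
For $K=2$, Theorems \ref{thm:lower} and \ref{thm:uniform} hold with the same proofs if the learner is also shown the whole vector $(X^1_t,X^2_t)$ after round $t$. The obstruction is therefore not caused by bandit feedback.
\end{remark}

\subsubsection{Instances with a Unique Optimal Arm}

A variant of Algorithm \ref{alg:rr}, described in Section \ref{sec:log}, skips a restart when the data already single out an arm. It combines the guarantee of Theorem \ref{thm:upper} with the rate stated for RALCB.

\begin{theorem}\label{thm:log}
Let $L$ be concave on $\cP$, and let $r$ be admissible with $r(n)\to0$. There is a policy such that
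\begin{enumerate}[(a)]
\item $\Rw_n(\pi)\le C_K\,r(n)$ for all $n$, where $C_K$ depends only on $K$ and $\Lambda$;
\item $\E_P[\R_n(\pi)]\le\mathcal O(\log(n)/n)$ for every instance $P$ in which $L(F_i)$ has a unique minimizer.
\end{enumerate}
\end{theorem}

We have not optimized constants, and we do not know whether the logarithm in Theorem \ref{thm:qc} is necessary.

\section{Examples}\label{sec:ex}

To find the regime of a criterion, it suffices to examine mixtures of two distributions. We take $\cD=\cP$ unless stated otherwise.

\begin{example}[Mean-variance]
The criterion $\mathrm{MV}^\rho$ is Lipschitz with $\Lambda=4$. Let $\rho<1$, let $F$ be the point mass at $1/2$, and let $G$ have mean $1/2+d$ and variance $\rho d/(1-\rho)$. Such a $G\in\cP$ exists for small $d>0$. Then
\[
\mathrm{MV}^\rho((1-y)F+yG)=-\rho/2+(1-\rho)d^2y(1-y).
\]
Hence Theorem \ref{thm:lower} applies for every $\rho<1$. If $\cD$ consists of the Bernoulli distributions, the criterion is the concave function $q\mapsto(1-\rho)q(1-q)-\rho q$. It is quasi-convex exactly when $\rho\ge1/2$, so the optimal horizon-free rate jumps at $\rho=1/2$.
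\end{example}

\begin{example}[Spectral risk measures]
Let $g:[0,1]\to[0,1]$ be concave and Lipschitz, with $g(0)=0$ and $g(1)=1$. The corresponding spectral risk of the loss $1-X$ is $L(F)=\int_0^1g(F(x))\,dx$. CVaR is the case $g(u)=\min\{u/\alpha,1\}$. If $g$ is not the identity, choose $q>0$ so small that $v:=g(q)<1$ and $g$ is not affine on $[q,1]$. Let $F$ be the point mass at $1-v$, and let $G$ put mass $q$ at $0$ and mass $1-q$ at $1$. Then $L(F)=L(G)=v$, whereas for $0<y<1$,
\[
L((1-y)F+yG)=(1-v)g(yq)+v\,g(1-y+yq)>v .
\]
So the mean is the only such risk measure with a polynomial horizon-free rate.
\end{example}

\begin{example}[Sharpe ratio]
Let $L=-\mu/\sqrt{\epsilon+\sigma^2}$ with $\epsilon>0$. Let $F$ be the point mass at $1/2$, and let $G$ have mean $m$ slightly above $1/2$ and variance $\epsilon(4m^2-1)$. Both satisfy $\epsilon+\sigma^2=4\epsilon\mu^2$. Every proper mixture has $\epsilon+\sigma^2>4\epsilon\mu^2$, so $L$ is not quasi-convex.
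\end{example}

\begin{example}[Shortfall risk]
Let $u(0)=0$, and let the slopes of $u$ on $[-1,1]$ lie between two positive constants. Define $L(F)$ as the root $v\in[0,1]$ of $\int u(1-x-v)\,dF(x)=0$. This criterion is Lipschitz. Each of its sublevel sets is given by a linear inequality in $F$, so Theorem \ref{thm:qc} applies. Expectiles and the entropic risk measure are of this form.
\end{example}

\begin{remark}[Elicitability]
Let $L$ be quasi-concave. Then $L$ is quasi-convex on $\cD$ if and only if all its level sets in $\cD$ are convex. One direction is immediate, and the other follows from Lemma \ref{lem:bump}. Convexity of the level sets is the classical necessary condition for elicitability \citep{gneiting}; see \citet{weber} and \citet{ziegel} for its consequences for risk measures. The same condition thus decides whether a risk measure of this kind can be learned at a polynomial rate without a horizon.
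\end{remark}

\section{Proofs}\label{sec:proofs}

We first control the empirical distributions and then turn to the regret.

\subsection{Concentration Analysis}

Put $M_{i,s}:=s(\hat F_{i,s}-F_i)$, $e_{i,s}:=\|\hat F_{i,s}-F_i\|$, and $Y_{i,j}:=\max_{s\le2^j}\|M_{i,s}\|$. For each $x$, the variable $M_{i,m}(x)$ is a centered binomial variable, whose fourth moment is at most $3m^2/16+m/24\le m^2/4$. The sequence $\|M_{i,s}\|$ is a submartingale in $s$. Jensen's and Doob's inequalities therefore give
\begin{equation}\label{eq:doob}
\E\Big[\max_{s\le m}\|M_{i,s}\|^4\Big]\le m^2 .
\end{equation}
We will combine this with $(y-a)^+\le y^4/a^3$, valid for $y\ge0$ and $a>0$. We also use the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, which implies
\begin{equation}\label{eq:dkw}
\PP[e_{i,s}>x]\le2e^{-2sx^2}.
\end{equation}
Both estimates concern one arm at a time, so dependence between the arms plays no role.

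Let $\hat p_n:=(T_{i,n}/n)_{i\le K}$, and define the \emph{pseudo-regret} $\Rp_n:=L(F_{\hat p_n})-L^*\ge0$.

\begin{lemma}\label{lem:fluct}
For every policy, every instance and every $N\ge1$,
\[
\E\Big[\sup_{n\ge N}|\R_n-\Rp_n|\Big]\le C_0\Lambda\sqrt{K/N}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $N<K$. Otherwise let $\lambda:=\sqrt{K/N}\le1$ and $V_i:=\sup_{s\ge1}(\|M_{i,s}\|-\lambda s)^+$. Since $n(\hat F_n-F_{\hat p_n})=\sum_iM_{i,T_{i,n}}$, we have
\[
\|\hat F_n-F_{\hat p_n}\|\le\lambda+\frac1N\sum_iV_i\qquad\text{for all }n\ge N .
\]
Grouping the values $s\in(2^{j-1},2^j]$ and using \eqref{eq:doob},
\[
\E[V_i]\le\sum_{j\ge0}\E\big[(Y_{i,j}-\lambda2^{j-1})^+\big]\le\sum_{j\ge0}\min\{2^{j/2},\,8\lambda^{-3}2^{-j}\}\le\frac{C_0}{\lambda}.
\]
The claim follows because $K/(N\lambda)=\lambda$.
\end{proof}

\begin{lemma}\label{lem:explore}
The vector $q$ returned by Explore$(\tau)$ satisfies $\E[L(F_q)]-L^*\le C_0\Lambda\sqrt{K/\tau}$.
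\end{lemma}

\begin{proof}
We may assume $z\le1$. Let $p^*$ attain $L^*$, and put $Z_i:=\sup_{s\ge1}(e_{i,s}-\varepsilon_s)^+$. Note that $e_{i,0}\le\varepsilon_0$. Comparing $q_k$ with $p^*$ in step $k$ and using the Lipschitz property twice, we get
\begin{equation}\label{eq:step}
L(F_{q_k})-L^*\le\Lambda\sum_iq_{k,i}(e_{i,s_i}+\varepsilon_{s_i})+\Lambda\sum_ip_i^*Z_i .
\end{equation}
As $\varepsilon_s$ decreases in $s\ge1$, inequality \eqref{eq:doob} gives
\[
\E[Z_i]\le\sum_{j\ge0}\E\big[(2^{1-j}Y_{i,j}-\varepsilon_{2^j})^+\big]\le16\sum_{j\ge0}\min\{z^{3/2}2^{j/4},\,z^{-3}4^{-j}\}\le C_0z ,
\]
where the sum is split at $2^j=z^{-2}$. In the same way,
\[
\sum_{s\ge1}\E\big[(e_{i,s}-\varepsilon_s)^+\big]\le\sum_{s\ge1}\min\{z^{3/2}s^{1/4},\,z^{-3}s^{-2}\}\le\frac3z .
\]

The first sum in \eqref{eq:step} has the same expectation as $e_{i,s_i}+\varepsilon_{s_i}$ evaluated at the arm drawn in step $k$. This is at most $2\varepsilon_{s_i}+(e_{i,s_i}-\varepsilon_{s_i})^+$, and each pair $(i,s_i)$ is drawn at most once. The positive parts thus contribute at most $3K/z=3\tau z$ in expectation over all steps. By concavity of $s\mapsto s^{1/4}$, the radii of the drawn arms add up to at most
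\[
K+\tau z+4z^{-1/2}K(\tau/K)^{1/4}\le6\tau z .
\]
Averaging \eqref{eq:step} over $k$ proves the lemma.
\end{proof}

\subsection{Regret Analysis}

\subsubsection{Upper Bounds}

\begin{lemma}\label{lem:schedule}
If $r$ is admissible and $r(n)<1$, then $\tau_n\ge K/r(n)^2$ and $\E[\tau_n]\le12\,nr(n)$.
\end{lemma}

\begin{proof}
Let $M:=\lceil K/r(n)^2\rceil$. The sum in \eqref{eq:adm} is nonempty, so $M\le n$. If $4f(M)\ge M$, then $M$ is a restart time. Otherwise \eqref{eq:adm} gives $\sum_{m=M+1}^nf(m)/m^2\ge3/4$, and summation by parts yields
\[
\frac{a_n-a_M}{8}=\sum_{m=M+1}^n\frac{f(m)}{m(m+1)}+\frac{f(n)}{n+1}-\frac{f(M)}{M+1}\ge\frac38-\frac14=\frac18 .
\]
So $(a_M,a_n]$ contains a point of $U+\mathbb Z$, and there is a restart time in $(M,n]$. In both cases $\tau_n\ge M$.

The function $f$ is nondecreasing. Hence a time $m\le n$ with $4f(m)\ge m$ is at most $4f(n)$. Any other time $m$ is a restart time with probability at most $a_m-a_{m-1}$. Therefore
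\[
\E[\tau_n]\le4f(n)+\sum_{m\le n}m(a_m-a_{m-1})=12f(n)\le12\,nr(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\R_n\le\Lambda$, we may assume $r(n)<1$. Condition on $U$ and write $\tau=\tau_n$. If $n<2\tau$, then $\Rp_n\le\Lambda\le2\Lambda\tau/n$.

Otherwise, the run started at time $\tau$ was completed. Its output $q$ is a function of the arms' reward sequences and of its own randomization, which are independent of $U$. So Lemma \ref{lem:explore} applies to it. Given $q$, the arms $\pi_{2\tau},\dots,\pi_n$ are independent draws from $q$. Writing $F_{\hat p_n}-F_q=n^{-1}\sum_{t\le n}(F_{\pi_t}-F_q)$ and bounding the variance at each $x$, we obtain
\[
\E\big[\|F_{\hat p_n}-F_q\|\,\big|\,U\big]\le\frac{2\tau}{n}+\frac1{2\sqrt n}.
\]
Together with Lemma \ref{lem:fluct}, the two cases give
\[
\E[\R_n]\le C_0\Lambda\Big(\frac{\E[\tau_n]}{n}+\E\Big[\sqrt{K/\tau_n}\Big]+\sqrt{K/n}\Big).
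\]
By Lemma \ref{lem:schedule} and $n\ge\tau_n$, the bracket is at most $14\,r(n)$.
\end{proof}

\begin{remark}[Sub-Gaussian arms]
Theorem \ref{thm:upper} extends, for $n\ge K$, to the mean-variance problem with sub-Gaussian arms of \citet{hu}, given bounds on the sub-Gaussianity parameter and $|\mu(F_i)|\le B$. Replace each distribution by its first two moments $(m_1,m_2)$, and $L$ by
\[
(1-\rho)\big(m_2-\min\{m_1^2,B^2\}\big)-\rho m_1 .
\]
This function is Lipschitz, dominates $\mathrm{MV}^\rho$, and equals it on mixtures of the arms. The moment vectors of these mixtures form a bounded set, and \eqref{eq:doob} holds after rescaling the norm. These are the only properties used above. The constant then depends on the two bounds.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:qc}]
We may assume $K\le n$. Call round $t$ \emph{good} if $e_{i,s}\le\sqrt{2\log(2t)/s}$ for all $i$ and all $1\le s<t$. By \eqref{eq:dkw}, round $t$ fails to be good with probability at most $K/(8t^3)$. The expected number of such rounds is at most $K$.

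In a good round, let $G_t:=\sum_ip_{t,i}G_i$ be the minimizing mixture. Since $F_i\in\mathcal C_{i,t}$ for all $i$, we have $L(G_t)\le L^*$ and
\[
\|G_t-F_{p_t}\|\le\sum_ip_{t,i}d_{i,t},\qquad d_{i,t}:=\min\Big\{1,\,2\sqrt{2\log(2n)/T_{i,t-1}}\Big\}.
\]
In any other round, put $G_t:=F_{p^*}$, where $p^*$ attains $L^*$. All $G_t$ lie in the convex set $\{G\in\cD:L(G)\le L^*\}$, and so does $\bar G:=n^{-1}\sum_{t\le n}G_t$.

Next, $\sum_ip_{t,i}d_{i,t}$ has the same expectation as $d_{\pi_t,t}$, and $\sum_{t\le n}d_{\pi_t,t}\le K+4\sqrt{2Kn\log(2n)}$. For each $x$, the variables $F_{\pi_t}(x)-F_{p_t}(x)$ are martingale differences with variance at most $1/4$. Consequently,
\[
\E\big[\|F_{\hat p_n}-\bar G\|\big]\le\frac1{2\sqrt n}+\frac{2K}{n}+4\sqrt{\frac{2K\log(2n)}{n}} .
\]
Since $\Rp_n\le\Lambda\|F_{\hat p_n}-\bar G\|$, Lemma \ref{lem:fluct} completes the proof.
\end{proof}

\subsubsection{Lower Bounds}

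The first lemma shows that any failure of quasi-convexity, however irregular, contains a tie at which the cost of mixing grows linearly.

\begin{lemma}\label{lem:bump}
If $L$ is not quasi-convex on $\cD$, there are $H_0,H_1\in\cD$, $\ell\in\mathbb R$, $\gamma>0$ and $\beta\in(0,1]$ such that the mixtures $H_y:=(1-y)H_0+yH_1$ satisfy $L(H_0)=L(H_1)=\ell$ and, for all $y,y'\in[0,1]$,
\[
L(H_y)\ge\ell+\gamma\min\{y,1-y\},\qquad\mathrm{KL}(H_y\,\|\,H_{y'})\le\frac2\beta(y-y')^2 .
\]
\end{lemma}

\begin{proof}
Choose $F,G\in\cD$ such that the continuous function $\phi(x):=L((1-x)F+xG)$ has a maximum $\phi^*=\phi(x^*)$ larger than $\phi_0:=\max\{\phi(0),\phi(1)\}$. For $v\in(\phi_0,\phi^*)$, let
\[
a(v):=\max\{x\in[0,x^*]:\phi(x)\le v\},\qquad b(v):=\min\{x\in[x^*,1]:\phi(x)\le v\}.
\]
Then $0<a(v)<x^*<b(v)<1$. Moreover, $\phi$ equals $v$ at $a(v)$ and $b(v)$, and exceeds $v$ between them.

The functions $a$ and $b$ are monotone, so they have a common point of differentiability $\ell$. They are also bounded. Hence there is $A\ge1/(\phi^*-\ell)$ such that
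\[
a(v)-a(\ell)\le A(v-\ell)\quad\text{and}\quad b(\ell)-b(v)\le A(v-\ell)\qquad\text{for all }v\in[\ell,\phi^*).
\]
Let $x\in[a(\ell),x^*]$. If $\phi(x)<\phi^*$, then $x\le a(\phi(x))$, and so $x-a(\ell)\le A(\phi(x)-\ell)$. If $\phi(x)=\phi^*$, the same inequality holds by the choice of $A$. Likewise, $b(\ell)-x\le A(\phi(x)-\ell)$ on $[x^*,b(\ell)]$.

Let $H_0$ and $H_1$ be the mixtures of $F$ and $G$ with weights $a(\ell)$ and $b(\ell)$ on $G$. The first inequality of the lemma then holds with $\gamma:=(b(\ell)-a(\ell))/A$. With $\beta:=\min\{a(\ell),1-b(\ell)\}$, each $H_{y'}$ dominates $\beta(F+G)$ as a measure. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives
\[
\mathrm{KL}(H_y\,\|\,H_{y'})\le(y-y')^2\int\frac{(dG-dF)^2}{\beta\,(dF+dG)}\le\frac2\beta(y-y')^2 .\qedhere
\]
\end{proof}

Fix $\eta\in(0,1/4]$, and split the arms into the groups $I_0:=\{1,\dots,\lfloor K/2\rfloor\}$ and $I_1:=\{1,\dots,K\}\setminus I_0$. Under the instance $Q$, the arms are independent, with law $H_\eta$ in $I_0$ and law $H_{1-\eta}$ in $I_1$. The instance $P_j$ differs from $Q$ only in arm $j$, which has law $H_0$ if $j\in I_0$ and law $H_1$ if $j\in I_1$. Thus $L^*=\ell$ under each $P_j$.

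Let $D_m$ be the smaller of the two groups' numbers of pulls up to time $m$. It is nondecreasing in $m$. Let $B^j_m$ be the event that the group containing $j$ has received at most $m/2$ of these pulls. We claim that, under $P_j$,
\begin{equation}\label{eq:two}
\Rp_m\ge\frac{\gamma D_m}{2m},\qquad\text{and}\qquad\Rp_m\ge\gamma\eta\quad\text{on }B^j_m .
\end{equation}
To see this, let $j\in I_0$, the other case being symmetric. If $x$ is the share of pulls given to $I_1$, then $F_{\hat p_m}=H_y$ with
\[
y\ge(1-\eta)x,\qquad1-y\ge(1-\eta)(1-x),\qquad1-y\ge\eta .
\]
On $B_m^j$ we have $x\ge1/2$, and hence $y\ge3/8\ge\eta$. Lemma \ref{lem:bump} now gives \eqref{eq:two}.

\begin{lemma}\label{lem:switch}
Suppose that $m_0:=\lfloor\beta K/(128\eta^2)\rfloor\ge1$ and that $\E_{P_j}[\Rp_n]\le\gamma\eta/8$ for all $j$. Then there is an arm $j$ such that, with probability at least $1/4$ under $P_j$, we have $D_m=m/2$ for some $m\in[m_0,n]$.
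\end{lemma}

\begin{proof}
Give each group total weight $1/2$, spread evenly over its arms. The resulting weights satisfy $w_j\le2/K$. At any time, at least one group has at most half of the pulls, so $\sum_jw_j\PP_Q[B^j_m]\ge1/2$.

By the divergence decomposition for independent arms \citep[Lemma 15.1]{lattimore} and Lemma \ref{lem:bump}, the Kullback--Leibler divergence from $Q$ to $P_j$ of the first $m$ rounds is at most $2\eta^2\E_Q[T_{j,m}]/\beta$. Its weighted average over $j$ is at most $4m\eta^2/(\beta K)$. Pinsker's and Jensen's inequalities yield
\[
\sum_jw_j\PP_{P_j}[B^j_m]\ge\frac12-\sqrt{\frac{2m\eta^2}{\beta K}}\ge\frac38\qquad\text{for }1\le m\le m_0 .
\]
On the other hand, \eqref{eq:two} gives $\PP_{P_j}[B^j_n]\le1/8$ for all $j$. Hence $n>m_0$, and some $j$ satisfies $\PP_{P_j}[B^j_{m_0}\setminus B^j_n]\ge1/4$. On this event, the difference between the numbers of pulls of the two groups passes from at most zero to above zero. It moves in unit steps, so it vanishes at some time in $[m_0,n]$.
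\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:fluct}, the sequence $u(n):=\Rw_n(\pi)^++C_0\Lambda\sqrt{K/n}$ bounds $\E[\Rp_n]$ on all instances with independent arms. It suffices to show that $r:=C_1u$ is admissible, where $C_1:=160/(\gamma\sqrt\beta)$.

Fix $n$ with $r(n)<1$, and take $\eta:=8u(n)/\gamma\le1/4$. Then
\[
m_0=\Big\lfloor\frac{160^2K}{8192\,r(n)^2}\Big\rfloor\ge\frac{2K}{r(n)^2}.
\]
Let $j$ be the arm provided by Lemma \ref{lem:switch}. Suppose that $D_m=m/2$ for some $m\in[m_0,n]$. There are more than $m/4$ integers $k$ in $[3m/4,m]$, and each of them satisfies $D_k\ge m/4$. Their contribution to $\sum_kD_k/k^2$ is therefore at least $1/16$. Since $3m_0/4\ge K/r(n)^2$, it follows that
\[
\sum_{K/r(n)^2\le k\le n}\frac{\E_{P_j}[D_k]}{k^2}\ge\frac1{64}.
\]
By monotonicity of $D$ and by \eqref{eq:two},
\[
\E_{P_j}[D_k]\le\inf_{n'\ge k}\E_{P_j}[D_{n'}]\le\frac2\gamma\inf_{n'\ge k}n'u(n')=\frac{2f_r(k)}{\gamma C_1}\le\frac{f_r(k)}{80}.
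\]
The last two displays imply \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Given $N$, choose $\eta$ so small that $m_0\ge N$. By assumption and Lemma \ref{lem:fluct}, we have $\E_{P_j}[\Rp_n]\to0$ for every $j$. So Lemma \ref{lem:switch} applies for large $n$. Together with \eqref{eq:two}, it gives an arm $j$ with $\PP_{P_j}[\sup_{m\ge N}\Rp_m\ge\gamma/4]\ge1/4$. Lemma \ref{lem:fluct} and Markov's inequality then show that
\[
\PP_{P_j}\Big[\sup_{m\ge N}\R_m\ge\gamma/8\Big]\ge\frac14-C\sqrt{K/N}.\qedhere
\]
\end{proof}

\subsubsection{Particular Sets of Horizons}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
In the lower bounds, $r$ denotes the admissible sequence of Theorem \ref{thm:lower}. In the upper bounds, we exhibit an admissible sequence and apply Theorem \ref{thm:upper}.

(a) The lower bound follows from \eqref{eq:third}. For the upper bound, let $r(n)=2(K/n)^{1/3}<1$, and let $r=1$ at all other times. Then $f_r(m)=m$ for $m\le nr(n)=8K/r(n)^2$. The sum in \eqref{eq:adm} is thus at least $\log4>1$.

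(b) Let $0<\alpha<\min\{1/3,1-1/b\}$. Put $r(n_k)=n_k^{-\alpha}$ for $k\ge k_0$, and $r=1$ at all other times. We have $f_r(m)=m$ for
\[
\max\{n_{k-1},\,Kn_k^{2\alpha}\}<m\le n_k^{1-\alpha}.
\]
The ratio of these endpoints tends to infinity, so $r$ is admissible if $k_0$ is large.

Conversely, exponents above $1/3$ are excluded by (a). Suppose that some $\alpha$ with $1-1/b<\alpha\le1/3$ is attained. Then there is $\epsilon>0$ such that $f_r(m)=\mathcal O(n_k^{1-\alpha})=\mathcal O(m^{1-\epsilon})$ for $n_{k-1}<m\le n_k$. So $\sum_mf_r(m)/m^2$ converges. This contradicts \eqref{eq:adm} at $n=n_k$ for large $k$, because $K/r(n_k)^2\to\infty$.

(c) The function $\omega$ is continuous and nondecreasing, with $\omega(x)\ge\log x$ and $\omega(e^x)=x\,\omega(x)$ for $x\ge1$. Differentiating in $x$ and evaluating at $x=1$ shows that
\begin{equation}\label{eq:omega}
\int_x^{e^x}\frac{ds}{s\,\omega(s)}=1\qquad\text{for all }x\ge1 .
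\end{equation}
The function $\delta(x):=x\omega'(x)/\omega(x)$ vanishes on $(1,e)$ and satisfies $\delta(x)=(1+\delta(\log x))/\log x$ almost everywhere beyond $e$. By induction, $\delta\le1$. Hence $x/\omega(x)$ is nondecreasing. This gives $\omega(x)\le x$, and then $\omega(x)\le\log^2x$ for $x\ge e$. By \eqref{eq:omega}, for large $x$,
\begin{equation}\label{eq:omega2}
\int_{\omega(x)^2}^x\frac{ds}{s\,\omega(s)}\ge1-\int_{\log x}^{\log^4x}\frac{ds}{s\,\omega(s)}\ge1-\frac{3}{\omega(\log\log x)}\ge\frac12 .
\end{equation}

Choose a universal constant $A\ge2$ such that \eqref{eq:omega2} holds whenever $\omega(x)>A$. Let $r(n):=A/\omega(\max\{n/K,1\})$, so that $f_r(m)=mr(m)$. If $r(n)<1$ and $x=n/K$, then $\omega(x)>A$ and $K\le\lceil K/r(n)^2\rceil\le K\omega(x)^2$. Comparison with the integral in \eqref{eq:omega2} shows that the sum in \eqref{eq:adm} is at least $A/2\ge1$. So $r$ is admissible.

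For the first lower bound, suppose that the sequence of Theorem \ref{thm:lower} satisfies $r(2^k)\le\epsilon/\omega(2^k)$ for all large $k$. Then $f_r(m)\le2\epsilon m/\omega(m)$ for all large $m$. For $n=2^k$ large, we also have $K/r(n)^2\ge\log n+1$. Now \eqref{eq:adm} and \eqref{eq:omega} give $1\le2\epsilon$. Since $\omega(n)\sqrt{K/n}\to0$, the claim follows.

Finally, if $\sum_n\Rw_n(\pi)^+/n$ were finite, then $\sum_mr(m)/m$ would be finite and $\liminf_nr(n)=0$. As $f_r(m)\le mr(m)$, this contradicts \eqref{eq:adm}.
\end{proof}

\subsubsection{Logarithmic Regret}\label{sec:log}

Write $v_i:=L(F_i)$, so that $L^*=\min_iv_i$ by concavity. In round $t$, let
\[
\hat v_i:=L(\hat F_{i,T_{i,t-1}}),\qquad w_i:=\Lambda\sqrt{3\log(2t)/T_{i,t-1}},
\]
with $w_i=\infty$ for an arm that has not been pulled. Call arm $i$ \emph{$(a,\theta)$-leading} if $\hat v_j-\hat v_i>a(w_i+w_j)+\theta$ for all $j\ne i$. The policy uses the restart times of Algorithm \ref{alg:rr} and keeps an \emph{incumbent} arm, initially arm $1$. It follows two rules.
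\begin{enumerate}
\item At a restart time $\tau$, a $(1,0)$-leading arm becomes the incumbent. If there is none, the rounds $\tau,\dots,2\tau-1$ form a \emph{search}, which is abandoned if another restart time occurs. Each search round pulls a least-pulled arm. At the end of the search, a minimizer of $L(\hat F_{i,\lfloor\tau/K\rfloor})$ becomes the incumbent.
\item In a round $t$ outside searches, a $(1,\tau_t^{-1/4})$-leading arm, if there is one, becomes the incumbent. If $t$ is a perfect square and no arm is $(7,0)$-leading, the policy makes a \emph{probe} by pulling a least-pulled arm. Otherwise it pulls the incumbent.
\end{enumerate}
After $k$ pulls of least-pulled arms, every arm has at least $\lfloor k/K\rfloor$ samples. So the first rule is well defined.

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $\mathcal G_t$ be the event that $e_{i,s}\le\sqrt{3\log(2t)/s}$ for all $i$ and all $1\le s\le t$. By \eqref{eq:dkw}, $\PP[\mathcal G_t^c]\le Kt^{-5}$. On $\mathcal G_t$, we have $|\hat v_i-v_i|\le w_i$ in round $t$.

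(a) Let $r(n)<1$. Condition on $U$ and write $\tau=\tau_n\ge K$. The case $n<2\tau$ is handled as in Theorem \ref{thm:upper}, so assume $n\ge2\tau$. Put
\[
\xi:=2\Lambda\max_ie_{i,\lfloor\tau/K\rfloor},\qquad\mathcal E:=\{\xi\le\tau^{-1/4}\}\cap\bigcap_{t\ge\tau}\mathcal G_t .
\]
By \eqref{eq:dkw}, both $\E[\xi]$ and $\PP[\mathcal E^c]$ are at most $C_K\tau^{-1/2}$. On $\mathcal E$, the incumbent $i$ selected by the first rule satisfies $v_i-L^*\le\xi\le\tau^{-1/4}$. No other arm can then be $(1,\tau^{-1/4})$-leading in the rounds $\tau,\dots,n$. So arm $i$ is pulled in all but at most $2\tau+\sqrt n$ of the first $n$ rounds, and
\[
\E[\Rp_n\mid U]\le C_K\big(\tau^{-1/2}+\tau/n+n^{-1/2}\big).
\]
Lemmas \ref{lem:fluct} and \ref{lem:schedule} give (a).

(b) Let $*$ denote the optimal arm, and let $\Delta:=\min_{j\ne*}(v_j-v_*)>0$. We claim that, for large $t$ and on the event $\bigcap_{t/2\le t'\le t}\mathcal G_{t'}$,
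\begin{equation}\label{eq:sep}
v_j-v_*>4(w_*+w_j)\qquad\text{in round $t$, for all }j\ne* .
\end{equation}
Consider the perfect squares in $[t/2,t)$. If a least-pulled arm was pulled in each of these rounds, then every arm has at least of order $\sqrt t/K$ samples, and \eqref{eq:sep} holds for large $t$. Otherwise some arm was $(7,0)$-leading in one of these rounds, say $t'$. On $\mathcal G_{t'}$ this arm is $*$, and $v_j-v_*>6(w_*+w_j)$ in round $t'$. The widths grow by a factor of at most $3/2$ between $t'$ and $t$, so \eqref{eq:sep} holds again.

On $\mathcal G_t$, inequality \eqref{eq:sep} makes arm $*$ a $(1,\Delta/2)$-leading arm. Lemma \ref{lem:schedule} gives $\tau_t\ge K/r(t)^2\to\infty$, so $\tau_t^{-1/4}\le\Delta/2$ for all $t$ beyond a deterministic time. From then on, with probability $1-\mathcal O(t^{-4})$, no search starts in round $t$, and the incumbent is $*$ unless a search is in progress. A search started at time $t$ lasts at most $t$ rounds. Hence the expected number of search rounds is finite, and so is the expected number of other rounds with a suboptimal incumbent.

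On $\mathcal G_t$, arm $*$ is $(7,0)$-leading as soon as all widths are at most $\Delta/17$. A probe in a round $t\le n$ in which $\mathcal G_t$ holds therefore pulls an arm with $\mathcal O(\log n)$ samples. There are $\mathcal O(K\log n)$ such probes, and the expected number of other probes is finite. Altogether, $\E[n-T_{*,n}]=\mathcal O(\log n)$.

The samples behind $\hat F_n$ and $\hat F_{*,n}$ have $T_{*,n}$ entries in common. By Jensen's inequality, $\E[L(\hat F_{*,n})]\le L(F_*)=L^*$. We conclude that
\[
\E[\R_n]\le\Lambda\,\E\big[\|\hat F_n-\hat F_{*,n}\|\big]\le\frac{\Lambda\,\E[n-T_{*,n}]}{n}=\mathcal O\Big(\frac{\log n}{n}\Big).\qedhere
\]
\end{proof}

\end{document}
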